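\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}[theorem]{Mechanism}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf A Pigeonhole Proof for Facility Location Games\\ with Candidate Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two facilities are to be built at candidate locations on a line, and each of $n\ge2$ agents pays the distance to the nearer one. Tang, Wang, Zhang and Zhao proved that choosing the candidates closest to the two extreme agents is anonymous and group strategy-proof, with approximation ratio $2n-3$ for the social cost and $3$ for the maximum cost. We give a simpler proof. Both ratios follow from one inequality, which holds because two of any three agents share a facility. The proof has no case analysis and does not split the agents into optimal clusters. It allows any tie-breaking rules that depend only on the point being rounded. For completeness we also prove their single-facility guarantees and their maximum-cost lower bounds, supplying a missing step in the randomized lower bound for two facilities.

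\medskip\noindent{\bf Keywords:} Facility location; Strategy-proofness; Approximation ratio
\end{abstract}

\section{Introduction}

A planner must place public facilities using locations reported by the people who will use them. Since reports may be false, the planner wants a mechanism that is strategy-proof (SP), or even group strategy-proof (GSP), and whose cost is close to optimal. Tang, Wang, Zhang and Zhao \cite{TWZZ} studied this problem when facilities can be built only at given candidate locations. Their main result concerns two facilities on a line. It says that rounding the leftmost and rightmost reports to their closest candidates is anonymous, GSP, a $(2n-3)$-approximation for the social cost, and a $3$-approximation for the maximum cost.

The earlier analyses that we know of match each facility of the mechanism with an optimal facility and track the loss caused by this replacement. We compare distances between \emph{agents} instead. Take any agent together with the two extreme ones. The distance from this agent to the nearer extreme is the smallest distance within the triple, and in every solution two members of the triple share a facility. This observation gives both ratios.

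\medskip\noindent\textbf{Our results.}

We reprove the two-facility result for all $n\ge2$ (Theorems \ref{thm:sc} and \ref{thm:mc}). The whole argument consists of Lemmas \ref{lem:between} and \ref{lem:gsp} for incentives, Lemma \ref{lem:three} for approximation, and one summation.

The simplification is in the approximation analysis. For the social cost, the proof in \cite{TWZZ} orders the optimal facilities and partitions the agents between them. It handles an empty part separately, using a particular tie-breaking rule, and then runs a chain of six inequalities involving the sizes of the parts. For the maximum cost it makes a second argument, applying a single-facility theorem to each part. Lemma \ref{lem:three} replaces all of this. It uses the line only through the fact that the extreme agents are a farthest pair. Our incentive argument follows that of \cite{TWZZ}, with its monotonicity step written out.

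The other theorems of \cite{TWZZ} are proved as well; see Table \ref{tab}. The main proof does not depend on them, and we claim no new idea for them, with one exception. The randomized lower bound for two facilities needs a longer argument than the one originally given, for a reason explained before Theorem \ref{thm:rand}.

\begin{table}[htbp]
\centering
\caption{The bounds of \cite{TWZZ} on a line, and where they are proved here. Upper bounds (UB) are for deterministic GSP mechanisms, and lower bounds (LB) are for SP mechanisms.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
 & One facility & Two facilities\\\hline
Social cost, UB & & $2n-3$ for $n\ge2$ (Thm.~\ref{thm:sc})\\
Maximum cost, UB & $3$ (Thm.~\ref{thm:left}) & $3$ (Thm.~\ref{thm:mc})\\
Maximum cost, deterministic LB & $3$ for $n\ge2$ (Thm.~\ref{thm:lb}) & $3$ for $n\ge3$ (Thm.~\ref{thm:det})\\
Maximum cost, randomized LB & $2$ for $n\ge2$ (Thm.~\ref{thm:lb}) & $2$ for $n\ge3$ (Thm.~\ref{thm:rand})\\\hline
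\end{tabular}
\end{table}

\noindent\textbf{Related work.}

The two-extremes mechanism without candidate constraints is due to Procaccia and Tennenholtz \cite{PT}. In that setting Fotakis and Tzamos \cite{FT} proved that $n-2$ is the best social-cost ratio of a deterministic SP mechanism for $n\ge5$. This is the basis for calling $2n-3$ asymptotically tight in \cite{TWZZ}; we neither use nor reprove it. One facility with candidate constraints was studied by Feldman, Fiat and Golomb \cite{FFG} and by Walsh \cite{W}.

\paragraph{Other proofs.} Ren and Wang \cite[Theorem 4]{RW} obtain $2n-3$ in a voting model. They locate the optimal facilities between the chosen ones, bound the two displacements, and then move the voters to worst-case positions. Fotakis, Gourv\`es and Patsilinakos \cite[Appendix D.2]{FGP} obtain $2n-2$ for the same rule through the two optimal clusters.

\paragraph{Sources of the ideas.} The pigeonhole step is the classical lower bound for $k$-center, as in Gonzalez \cite{G}. Combining it with rounding to a nearby candidate is the standard way to get the factor $3$ for $k$-supplier, which goes back to Hochbaum and Shmoys \cite{HS}. Farthest-point selection has also been used to get social-cost bounds linear in $n$ for committee elections \cite{CSV,FGP}. Our point is that this reasoning, applied to one triple at a time, yields the exact constant $2n-3$ together with the factor $3$. Lemma \ref{lem:between} is a form of the familiar single-crossing property. The proof of Theorem \ref{thm:rand} treats wasted distance as a payment, in the manner of Myerson \cite{M}.

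\section{Model}

The agents $N=\{1,\dots,n\}$ have locations $\mathbf x=(x_1,\dots,x_n)$ in a metric space $(S,d)$. The candidate set $M\subseteq S$ is such that every point has a closest candidate; for instance, $M$ may be any nonempty finite set. A solution is a tuple $\mathbf y\in M^k$, with repetitions allowed. It costs agent $i$ the amount $c_i(\mathbf y)=\min_j d(x_i,y_j)$. The \emph{social cost} and the \emph{maximum cost} are
\[
SC(\mathbf y)=\sum_{i\in N}c_i(\mathbf y),\qquad MC(\mathbf y)=\max_{i\in N}c_i(\mathbf y).
\]

A mechanism maps reported locations to a solution, or to a lottery over solutions. For lotteries, both individual costs and objectives are taken in expectation. The mechanism is \emph{SP} if no agent can ever lower their true cost by a false report. It is \emph{GSP} if no nonempty coalition can ever misreport so that all its members strictly gain. It is \emph{anonymous} if permuting the reports leaves the outcome unchanged. It is a \emph{$\rho$-approximation} if, for all $\mathbf x$ and $M$, its objective value is at most $\rho$ times the optimum $OPT$.

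A \emph{rounding} is a map $t:S\to M$ that sends each point to one of its closest candidates. Thus a rounding includes a tie-breaking rule, which may vary from point to point. On the line, $l$ and $r$ denote a leftmost and a rightmost agent, chosen to be distinct when $n\ge2$.

\section{Single-facility location games}

In this section $k=1$ and the objective is the maximum cost.

\subsection{Line space}

Our treatment of incentives, for one facility or two, rests on the following fact.

\begin{lemma}\label{lem:between}
Let $t$ be a rounding on the line. If $v\le u\le x$ or $x\le u\le v$, then $|x-t(u)|\le|x-t(v)|$.
\end{lemma}
\begin{proof}
We may assume $u\ne v$. The function $g(w)=(w-t(v))^2-(w-t(u))^2$ is affine, and $g(v)\le0\le g(u)$ by the definition of a rounding. So $g$ does not decrease in the direction from $v$ to $u$, and $g(x)\ge g(u)\ge0$.
\end{proof}

\begin{mechanism}\label{mech:left}
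Fix a rounding $t$. Build the facility at $t(x_l)$.
\end{mechanism}

\begin{theorem}\label{thm:left}
On a line, Mechanism \ref{mech:left} is anonymous, GSP, and a $3$-approximation for the maximum cost.
\end{theorem}
\begin{proof}
Anonymity is clear. Agent $l$ gets a closest candidate, and so belongs to no profitable coalition. The leftmost report $v$ after a profitable deviation would therefore satisfy $v\le x_l\le x_i$ for all $i$. By Lemma \ref{lem:between}, nobody would gain.

For any agents $i,e$ and any candidate $z$,
\begin{equation}\label{eq:one}
d(x_i,t(x_e))\le d(x_i,x_e)+d(x_e,t(x_e))\le c_i(z)+2c_e(z)\le3\,MC(z).
\end{equation}
Taking $e=l$ gives the ratio.
\end{proof}

The matching lower bound uses the instances of \cite{TWZZ}, shifted to be symmetric about $0$.

\begin{theorem}\label{thm:lb}
For one facility on a line and $n\ge2$, the maximum-cost ratio of an SP mechanism is at least $2$, and at least $3$ if the mechanism is deterministic.
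\end{theorem}
\begin{proof}
Let $M=\{-1,1\}$ and $0<a<1$, and put agents $3,\dots,n$ at $0$. At $(x_1,x_2)=(-a,a)$, one candidate is chosen with probability $p\ge1/2$, where $p=1$ for a deterministic mechanism. Say it is $-1$; otherwise reflect the argument and exchange the two agents. Agent 2 prefers $1$ to $-1$, so by SP the candidate $-1$ still has probability at least $p$ at $(-a,2)$. There $MC(-1)=3$ and $MC(1)=1+a$. Hence the ratio is at least $(1+2p)/(1+a)$. Let $a\to0$.
\end{proof}

\subsection{General metric spaces}

\begin{mechanism}\label{mech:dict}
Fix an agent $e$ and a rounding $t$. Build the facility at $t(x_e)$.
\end{mechanism}

\begin{theorem}
In every metric space, Mechanism \ref{mech:dict} is GSP and a $3$-approximation for the maximum cost.
\end{theorem}
\begin{proof}
Agent $e$ cannot gain, and no other report affects the outcome. Inequality \eqref{eq:one} holds in every metric space.
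\end{proof}

\section{Two-facility location games}

Now $k=2$, the space is a line, and $n\ge2$. From the previous section, the upper bounds need only Lemma \ref{lem:between}.

\subsection{Social-cost objective}

\begin{mechanism}\label{mech:two}
Fix roundings $t_1$ and $t_2$. Output $\mathbf y=(t_1(x_l),t_2(x_r))$.
\end{mechanism}

The mechanism of \cite{TWZZ} is the case in which $t_1$ breaks ties to the right and $t_2$ breaks them to the left.

\begin{lemma}\label{lem:gsp}
Mechanism \ref{mech:two} is anonymous and GSP.
\end{lemma}
\begin{proof}
Anonymity is clear. Agents $l$ and $r$ get closest candidates, and so belong to no profitable coalition. The extreme reports $v,v'$ after a profitable deviation would therefore satisfy $v\le x_l\le x_i\le x_r\le v'$ for all $i$. By Lemma \ref{lem:between}, neither facility would move closer to any agent.
\end{proof}

The next lemma is the entire approximation analysis.

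\begin{lemma}\label{lem:three}
Let $\mathbf y$ be the output of Mechanism \ref{mech:two}, and let $\mathbf z\in M^2$. Then $c_l(\mathbf y)\le c_l(\mathbf z)$ and $c_r(\mathbf y)\le c_r(\mathbf z)$. For each other agent $i$, there are agents $j\ne h$ and $e$ such that
\begin{equation}\label{eq:key}
c_i(\mathbf y)\le\bigl(c_j(\mathbf z)+c_h(\mathbf z)\bigr)+c_e(\mathbf z).
\end{equation}
\end{lemma}
\begin{proof}
The first claim holds because $l$ and $r$ get closest candidates. Let $e\in\{l,r\}$ be an extreme agent nearest to $i$. As $d(x_l,x_r)$ is the largest of the three distances among $l,i,r$, the distance $d(x_i,x_e)$ is the smallest. Two of these three agents, say $j$ and $h$, are served by the same facility of $\mathbf z$. Therefore
\[
c_i(\mathbf y)\le d(x_i,x_e)+c_e(\mathbf y)\le d(x_j,x_h)+c_e(\mathbf z)\le c_j(\mathbf z)+c_h(\mathbf z)+c_e(\mathbf z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sc}
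For $n\ge2$ agents on a line, Mechanism \ref{mech:two} is anonymous, GSP, and a $(2n-3)$-approximation for the social cost.
\end{theorem}
\begin{proof}
Lemma \ref{lem:gsp} gives the first two properties. Apply Lemma \ref{lem:three} with $\mathbf z$ optimal. Agents $l$ and $r$ together pay at most $OPT$. Since $j\ne h$ in \eqref{eq:key}, each of the other $n-2$ agents pays at most $2\,OPT$.
\end{proof}

\begin{example}[a rescaling of the example in \cite{TWZZ}]
The ratio $2n-3$ cannot be lowered for this mechanism. Take $M=\{-1,1,3\}$ and $\mathbf x=(-a,1,\dots,1,3)$ with $0<a<1$. The output $(-1,3)$ has social cost $2n-3-a$, whereas $(1,3)$ has social cost $1+a$. Let $a\to0$.
\end{example}

\subsection{Maximum-cost objective}

\begin{theorem}\label{thm:mc}
On a line, Mechanism \ref{mech:two} is anonymous, GSP, and a $3$-approximation for the maximum cost.
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:gsp}, and Lemma \ref{lem:three} with $\mathbf z$ optimal. Every term $c_j(\mathbf z)$ is at most $OPT$, so every agent pays at most $3\,OPT$.
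\end{proof}

This completes the proof of the main result.

\begin{remark}
The proof of Lemma \ref{lem:three} is valid in any metric space if $l,r$ are two agents at maximum distance. So rounding a farthest pair gives the ratios $2n-3$ and $3$ in every metric space. We make no claim about incentives there.
\end{remark}

We turn to lower bounds. Following \cite{TWZZ}, let $M=\{-1,1,L\}$ and put agents $3,\dots,n$ at the distant point $L$. We write a profile as $(x_1,x_2)$ and an outcome as the set $Y$ of chosen candidates.

\begin{theorem}\label{thm:det}
For two facilities on a line and $n\ge3$, every deterministic SP mechanism has maximum-cost ratio at least $3$.
\end{theorem}
\begin{proof}
Take $L=9$ and $0<a<1$. At the profiles $(-a,a)$, $(-a,2)$ and $(-2,a)$ we have $OPT\le1+a<2$, and each outcome other than $\{-1,9\}$ and $\{1,9\}$ has maximum cost at least $8$. A mechanism with ratio below $3$ must therefore choose one of these two outcomes. Agents 1 and 2 then use the facility at $\pm1$, and the proof of Theorem \ref{thm:lb} applies.
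\end{proof}

The randomized argument in \cite{TWZZ} likewise assumes that only $\{-1,L\}$ and $\{1,L\}$ occur. A bounded ratio, however, forces the other outcomes only to have probability $O(1/L)$. Choosing $\{L\}$ with probability $a/L$ adds about $a$ to the costs of agents 1 and 2, which is of the same order as the gain from misreporting. The following proof accounts for such penalties.

\begin{theorem}\label{thm:rand}
For two facilities on a line and $n\ge3$, every randomized SP mechanism has maximum-cost ratio at least $2$.
\end{theorem}
\begin{proof}
Fix $L\ge5$ and an SP mechanism with finite ratio $\rho$. It suffices to show $\rho\ge2-2/L$.

Say that $Y$ \emph{favors $-1$} if $-1\in Y$, and that it \emph{favors $1$} if $1\in Y$ or $Y=\{L\}$. Every outcome favors some side, and only $\{-1,1\}$ favors both. For $s=\pm1$ and $0\le u\le1$, the distance $d(su,Y)$ equals $d(0,Y)-u$ if $Y$ favors $s$, and $d(0,Y)+u$ otherwise. So under any lottery, an agent at $su$ has expected cost
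\begin{equation}\label{eq:cost}
1+b+u(1-2p_s),\qquad\text{where } b=\mathbb E\,d(0,Y)-1\ge0,\quad p_s=\Pr[Y\text{ favors }s].
\end{equation}

Fix $s$. For $0<a<1$, let $P_a$ be the profile with agents at $sa$ and $-2s$, that is, $(-a,2)$ or $(-2,a)$. Let $b(a)$ and $p(a)$ be the values of $b$ and $p_s$ at $P_a$, and put $p^*=\limsup_{a\to0}p(a)$.

\emph{Step 1: $2p^*\le\rho-1$.} At $P_a$ we have $OPT\le1+a$, and every outcome has maximum cost at least $1$. An outcome favoring $s$ has maximum cost at least $3$. Indeed, either it omits $-s$ and the agent at $-2s$ pays at least $3$, or it is $\{-1,1\}$ and agent 3 pays $L-1$. Thus $1+2p(a)\le\rho(1+a)$.

\emph{Step 2: $b(a)=o(a)$ as $a\to0$.} If both agents are at $-s$, then $OPT=0$, so $-s$ is chosen with probability one. By SP this remains true when one of them moves to $-2s$, where $-s$ is the unique closest candidate. Hence at $P_a$ the agent at $sa$ can secure cost at most $1+a$ by reporting $-s$. By \eqref{eq:cost}, this gives $b(a)\le2a$. The same agent could also report $sa'$ for any $0<a'<1$, so
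\[
b(a)-2a\,p(a)\le b(a')-2a\,p(a').
\]
Let $a'\to0$ along a sequence with $p(a')\to p^*$. Then $b(a')\to0$, and we get $0\le b(a)\le2a\,(p(a)-p^*)$. The claim follows from the definition of $p^*$.

\emph{Step 3: the profile $(-a,a)$.} Here the agent at $-sa$ can bring about $P_a$ by reporting $-2s$. At $P_a$ the outcome favors $-s$ with probability at least $1-p(a)$. By SP, \eqref{eq:cost} and Steps 1 and 2, this agent's truthful cost is at most
\[
1+b(a)+a\,(2p(a)-1)\le1-(2-\rho)a+o(a).
\]
This holds for both choices of $s$, and hence for both agents. Let $q$ be the probability of $\{-1,1\}$ at $(-a,a)$. There $p_{-1}+p_1=1+q$, so by \eqref{eq:cost} the two costs sum to at least $2-2aq$. Therefore $q\ge2-\rho-o(1)$. On the other hand, the cost of agent 3 gives $q(L-1)\le\rho(1+a)$. Letting $a\to0$ yields $(2-\rho)(L-1)\le\rho$, which is $\rho\ge2-2/L$.
\end{proof}

\section{Conclusion}

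Both guarantees of the two-extremes mechanism come from inequality \eqref{eq:key}. Two of its terms bound the distance from an agent to an extreme agent, and the third bounds the cost of rounding to a candidate. The order structure of the line is needed only for incentives. We leave two questions open: the exact social-cost ratio achievable by deterministic SP mechanisms for two facilities, and the question from \cite{TWZZ} of whether a randomized SP mechanism attains ratio $2$ for the maximum cost.

\end{document}
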